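\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{\bf Definition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PX}{\mathcal{P}(\mathcal{X})}
\newcommand{\PH}{\mathcal{P}_{\mathcal{H}}(\mathcal{X})}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Almost Lossless Universal Source Coding on\\ Countably Infinite Alphabets: A Counting Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
No lossless code is universal for all finite-entropy memoryless sources on a countably infinite alphabet. The main theorem of Silva and Piantanida (IEEE TIT, 2020) states that the worst-case redundancy per letter over this family can nevertheless be made to vanish, if the Hamming distortion is only asked to vanish for each source. We prove this theorem from one counting inequality, applied to the classical enumerative code on a clipped alphabet. The proof invokes no coding theorem, and it bounds the length of every codeword. We also revisit their theorem on redundancy gains, for envelopes with infinite support and a finite sum larger than one. Its no-gain part, originally obtained through metric entropy, receives a short direct proof for all such envelopes. Its gain part is proved when the hazard rate of the envelope is eventually non-decreasing, and an example shows that it can fail without this assumption.
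\end{abstract}

\begin{IEEEkeywords}
Universal source coding, countably infinite alphabets, weak source coding, enumerative coding, envelope distributions, information radius.
\end{IEEEkeywords}

\section{Introduction}

Universal source coding (USC), as formalized by Davisson~\cite{davisson73}, asks for a single code whose rate approaches the entropy of every source in a given family. Such codes exist for the memoryless sources on a finite alphabet~\cite{csiszar,cover}. On a countably infinite alphabet they do not, even if all the sources have finite entropy, as Kieffer~\cite{kieffer} and Gy\"orfi {\em et al.}~\cite{gyorfi} showed.

One response to this obstruction is to shrink the family. Boucheron {\em et al.}~\cite{bgg} considered the distributions dominated by a summable envelope, whose minimax redundancy has since been studied in detail~\cite{bbg,acharya,benhamou}. Another response is to tolerate a few errors. Building on the weak variable-length coding of Han~\cite{han}, Silva and Piantanida~\cite{sp} allowed a per-letter distortion that tends to zero for each source. Their main result \cite[Th.~4]{sp} is that the whole finite-entropy family then becomes universally compressible.

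Their proof, the only one we know in print, has three layers. The distortion is controlled through asymptotically sufficient partitions and bounded convergence \cite[Lemma~1]{sp}. The redundancy is reduced to an information radius on a sub-sigma field, by the correspondence between prefix-free codes and probabilities \cite[Lemma~4]{sp}. That radius is then bounded by quoting the minimax redundancy theorem for finite alphabets \cite[Th.~7.5]{csiszar}, for an alphabet that grows with the block-length. The purpose of this paper is to show that none of these layers is needed.

\subsection{Contributions}

Theorem~\ref{th_main} is the main theorem of~\cite{sp} at full strength, together with a bound on each individual codeword. Its proof rests on one remark: a block with $N$ distinct rearrangements has probability at most $1/N$ under every memoryless source, and clipping its letters cannot increase $N$. The length of a codeword can therefore be compared directly with the probability of the {\em unclipped} block. Divergences, Kraft's inequality, estimates of multinomial coefficients and the entropy of the quantized source never enter, and no outside result is used.

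The components of the code are not new. Clipping is the tail partition of~\cite{sp}. Describing a word by its letter counts and by its rank among its rearrangements goes back to Fitingof~\cite{fitingof}, Lynch~\cite{lynch} and Davisson~\cite{davisson66}; see also Cover~\cite{cover73}. The bound $1/N$ is a standard step in the method of types~\cite{csiszar,cover}. Our contribution to Theorem~\ref{th_main} is the observation that this step, applied before quantization, does all the work.

The longest argument in~\cite{sp} concerns a second result, on whether clipping lowers the minimax redundancy of an envelope family \cite[Th.~6]{sp}. It combines the metric entropy bound of Haussler and Opper~\cite{haussler} with volume comparisons and slow variation. In Theorem~\ref{th_gain}, for envelopes with infinite support and a finite sum larger than one, we replace these tools by two elementary inequalities. They give the no-gain statement for all such envelopes, and the gain statement when the hazard rate is eventually non-decreasing. They also show that the gain statement is false for a power-law envelope.

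\subsection{Organization of the Paper}

Section~\ref{sec_pre} collects definitions. Section~\ref{sec_al} describes the coding problem, and Section~\ref{sec_univ} states the main theorem. Section~\ref{sec_gain} treats envelope families, and Section~\ref{sec_sum} summarizes. The two theorems are proved in Section~\ref{sec_proofs} and a supporting result in the Appendix. The entire proof of the main theorem is Section~\ref{proof_main}, which depends on no other result in the paper.

\subsection{Basic Notation}

We enumerate the alphabet as $\X=\{1,2,\dots\}$ and put $\Gamma_k=\{1,\dots,k\}$. The set of probabilities on a countable set $\mathcal{S}$ is $\mathcal{P}(\mathcal{S})$, and we write $\mu(x)$ for $\mu(\{x\})$. Logarithms are in base~2, and $\mathcal{L}(b)$ is the length of a binary string $b$. A {\em rearrangement} of a block is a block obtained by permuting its coordinates.

\section{Preliminaries}
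\label{sec_pre}

A memoryless source with marginal $\mu\in\PX$ emits a block $X^n$ with the product law $\mu^n$. Its entropy is $H(\mu)=\mathbb{E}\log(1/\mu(X_1))$, so that
\begin{equation}\label{eq_entropy}
\mathbb{E}\log\frac{1}{\mu^n(X^n)}=nH(\mu).
\end{equation}
Let $\PH=\{\mu\in\PX: H(\mu)<\infty\}$. {\em Clipping} at level $k$ is the map
\begin{equation*}
\Phi_k(x^n)=\big(\min\{x_1,k\},\dots,\min\{x_n,k\}\big)\in\Gamma_k^n .
\end{equation*}
The law of $\min\{X_1,k\}$ is denoted by $\mu_k$.

\subsection{Information Radius and Envelope Families}

The following notions are needed only for envelope families.

\begin{definition}
For a summable $f:\X\to[0,\infty)$, the envelope family, its tail and its quantile of order $1/n$ are
\begin{align*}
\Lambda_f&=\{\mu\in\PX:\ \mu(x)\le f(x)\text{ for all }x\},\\
T(u)&=\textstyle\sum_{x>u}f(x),\\
u_f^*(n)&=\min\{u\ge1:\ T(u)<1/n\}.
\end{align*}
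\end{definition}

\begin{definition}
With $\D$ the Kullback--Leibler divergence, the information radii of $\Lambda_f$ before and after clipping are
\begin{align*}
R_n&=\inf_{v\in\mathcal{P}(\X^n)}\ \sup_{\mu\in\Lambda_f}\D(\mu^n\|v),\\
R_n(k)&=\inf_{v\in\mathcal{P}(\Gamma_k^n)}\ \sup_{\mu\in\Lambda_f}\D(\mu_k^n\|v).
\end{align*}
\end{definition}

In~\cite{sp} these radii are written $R^+(\Lambda_f^n)$ and $R^+(\Lambda_f^n,\sigma(\tilde\pi_k))$. The tail function used there is $\min\{1,T\}$, which gives the same $u_f^*(n)$.

\section{Almost Lossless Source Coding}
\label{sec_al}

A lossy code of block-length $n$ consists of an encoder $f_n:\X^n\to\{0,1\}^\star$, whose range is a prefix-free set, and a decoder $g_n:\{0,1\}^\star\to\X^n$. The encoder need not be injective. With $X^n\sim\mu^n$ and $\hat X^n=g_n(f_n(X^n))$, the distortion and the rate are
\begin{align*}
d(f_n,g_n,\mu^n)&=\frac1n\sum_{i=1}^n\mathbb{P}(\hat X_i\ne X_i),\\
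r(f_n,\mu^n)&=\frac1n\,\mathbb{E}\,\mathcal{L}(f_n(X^n)).
\end{align*}
A vanishing distortion does not allow rates below the entropy. This is the converse part of \cite[Th.~3]{sp}.

\begin{proposition}[Known statistics]\label{prop_known}
If $\mu\in\PH$ and $d(f_n,g_n,\mu^n)\to0$, then $\liminf_n r(f_n,\mu^n)\ge H(\mu)$.
\end{proposition}

A short proof is given in the Appendix. The proposition explains why redundancy is measured from $H(\mu)$ below, but it is not used to prove either theorem.

\section{Universal Almost Lossless Source Coding}
\label{sec_univ}

The notion of universality is that of \cite[Def.~7]{sp}.

\begin{definition}
A sequence of lossy codes $(f_n,g_n)_{n\ge1}$ is an almost lossless USC scheme for a family $\Lambda\subset\PH$ if
\begin{align}
&\lim_{n\to\infty}d(f_n,g_n,\mu^n)=0\quad\text{for every }\mu\in\Lambda,\label{eq_dist}\\
&\lim_{n\to\infty}\ \sup_{\mu\in\Lambda}\big(r(f_n,\mu^n)-H(\mu)\big)=0.\label{eq_red}
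\end{align}
\end{definition}

\begin{theorem}[Feasibility]\label{th_main}
For all $n,k\ge1$ there is a lossy code that reproduces every $x^n\in\X^n$ as $\Phi_k(x^n)$ and satisfies
\begin{equation}\label{eq_pointwise}
\mathcal{L}(f_n(x^n))\le\log\frac1{\mu^n(x^n)}+k\log(n+1)+2
\end{equation}
for all $x^n\in\X^n$ and all $\mu\in\PX$. With $k=\lceil\sqrt n\,\rceil$, these codes form an almost lossless USC scheme for $\PH$.
\end{theorem}

The proof is in Section~\ref{proof_main}.

Comments on Theorem~\ref{th_main}:
\begin{enumerate}
\item The last sentence of the theorem is \cite[Th.~4]{sp}. Together with Proposition~\ref{prop_known}, it gives $r(f_n,\mu^n)\to H(\mu)$ for every $\mu\in\PH$.
\item The only property of $\mu^n$ behind \eqref{eq_pointwise} is its invariance under permutations. The same code thus satisfies \eqref{eq_pointwise} with any exchangeable law on $\X^n$ in place of $\mu^n$.
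\item On a summable envelope family, the distortion of this code is at most $T(k)$. It therefore vanishes uniformly over the family, as in \cite[Th.~5(i)]{sp}.
\end{enumerate}

\section{Redundancy Gains for Summable Envelope Families}
\label{sec_gain}

A summable envelope family admits lossless universal coding~\cite{bgg}. The question is then whether clipping at a level $k_n$ reduces its information radius. We assume $\sum_xf(x)>1$, since otherwise $\Lambda_f$ has at most one member and the ratio below is undefined.

\begin{theorem}[Minimax redundancy gains]\label{th_gain}
Let $f\ge0$ have infinite support and $1<\sum_xf(x)<\infty$. Let $(k_n)_n$ be a sequence of positive integers.
\begin{itemize}
\item[i)] If $nT(k_n)=O(\log n)$, and in particular if $k_n\ge u_f^*(n)$ for all large $n$, then $R_n(k_n)/R_n\to1$.
\item[ii)] Suppose that $T(u+1)/T(u)$ is non-increasing for all large $u$, i.e., that the hazard rate is eventually non-decreasing. If $k_n=o(u_f^*(n))$, then $R_n(k_n)/R_n\to0$.
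\end{itemize}
\end{theorem}

The proof is in Section~\ref{proof_gain}.

Comments on Theorem~\ref{th_gain}:
\begin{enumerate}
\item Part i) contains \cite[Th.~6(i)]{sp}.
\item Part ii) is narrower than \cite[Th.~6(ii)]{sp}, which is stated with no condition on the hazard rate. That statement does not hold in general. Take
\begin{equation*}
f(x)=\frac{2}{x(x+1)},\qquad k_n=\left\lceil\frac{n}{\log(n+1)}\right\rceil .
\end{equation*}
Then $T(u)=2/(u+1)$ and $u_f^*(n)=2n$, so the non-decreasing sequence $(k_n)_n$ is $o(u_f^*(n))$. However, $nT(k_n)\le2\log(n+1)$, and the ratio tends to $1$ by part~i).
\item The discrepancy has a simple cause. The lower bound on $R_n$ used in~\cite{sp} is taken from Bontemps {\em et al.}~\cite{bbg}, who prove it for envelopes with non-decreasing hazard rate.
\end{enumerate}

\section{Summary and Concluding Remarks}
\label{sec_sum}

Almost lossless universal coding of the finite-entropy memoryless sources follows from the permutation invariance of product measures. The rank of a clipped block among its rearrangements costs no more, up to rounding, than the ideal codelength of the original block under any source. The only other cost is the list of letter counts, which clipping keeps short. For summable envelopes, the effect of clipping on the information radius can also be bounded directly, so that the no-gain regime requires no asymptotic formula for either radius.

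\section{Proofs of the Main Results}
\label{sec_proofs}

\subsection{Theorem \ref{th_main}}
\label{proof_main}

\begin{IEEEproof}
Given $x^n$, let $y^n=\Phi_k(x^n)$ and let $A$ be the set of rearrangements of $y^n$. This set is determined by the $k$ letter counts of $y^n$, so there are at most $(n+1)^k$ possibilities for it. The encoder names $A$ with $\lceil k\log(n+1)\rceil$ bits, and then gives the lexicographic rank of $y^n$ in $A$ with $\lceil\log|A|\rceil$ bits. The first field has a fixed length and determines the length of the second, so the codewords form a prefix-free set. The decoder outputs $y^n$.

Clipping commutes with permutations, so every member of $A$ is the clipped version of a rearrangement of $x^n$. Hence $x^n$ has at least $|A|$ distinct rearrangements. Each of them has probability $\mu^n(x^n)$, and therefore
\begin{equation}\label{eq_count}
|A|\,\mu^n(x^n)\le1\qquad\text{for every }\mu\in\PX .
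\end{equation}
Adding the lengths of the two fields gives \eqref{eq_pointwise}.

Now let $k=\lceil\sqrt n\,\rceil$. A letter is reproduced wrongly exactly when it exceeds $k$. The distortion is thus $\sum_{x>k}\mu(x)$, which tends to zero for each $\mu$. This is \eqref{eq_dist}. Taking expectations in \eqref{eq_pointwise} and using \eqref{eq_entropy}, we get
\begin{equation*}
0\le\sup_{\mu\in\PH}\big(r(f_n,\mu^n)-H(\mu)\big)\le\frac{k\log(n+1)+2}{n},
\end{equation*}
where the first inequality holds because a point mass has zero entropy. The right-hand side tends to zero, which is \eqref{eq_red}.
\end{IEEEproof}

\subsection{Theorem \ref{th_gain}}
\label{proof_gain}

Throughout this subsection, $f$ has infinite support and $1<\sum_xf(x)<\infty$. In particular, $T(u)>0$ for all $u$, and $u_f^*(n)\to\infty$.

\subsubsection{Preliminaries}

The first lemma bounds the cost of undoing the clipping. Separating the large letters at a cost of order $nT(k)$ is the idea of \cite[Th.~4]{bgg}, and coding them with the envelope is described in \cite[Sec.~I]{bbg}. Here we apply this on top of an arbitrary coding probability for the clipped block.

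\begin{lemma}\label{lem_tail}
For all $n,k\ge1$,
\begin{equation*}
R_n(k)\le R_n\le R_n(k)+\log(n+1)+nT(k).
\end{equation*}
\end{lemma}

\begin{IEEEproof}
The first inequality is data processing. For the second, put $t=T(k)$ and take $v\in\mathcal{P}(\Gamma_k^n)$. Generate a block $x^n$ as follows. Draw $y^n$ from $v$, and let $m$ be the number of its letters equal to $k$. Choose $j$ uniformly in $\{0,\dots,m\}$, and then $j$ of these $m$ positions uniformly. Overwrite them with independent letters from the law $f(x)/t$, $x>k$. Then $y^n=\Phi_k(x^n)$, the number of letters of $x^n$ above $k$ is $j$, and $x^n$ has the law
\begin{equation*}
w(x^n)=\frac{v(y^n)}{(m+1)\binom mj}\prod_{i:\,x_i>k}\frac{f(x_i)}{t}.
\end{equation*}

Fix $\mu\in\Lambda_f$, and put $p=\mu(k)$ and $s=\sum_{x>k}\mu(x)$. Let $\mu^n(x^n)>0$. Since $(p+s)^m\ge\binom mjp^{m-j}s^j$ and $\mu\le f$,
\begin{align*}
\frac{\mu^n(x^n)}{\mu_k^n(y^n)}&=\frac{p^{m-j}}{(p+s)^m}\prod_{i:\,x_i>k}\mu(x_i)\\
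&\le\binom mj^{-1}\prod_{i:\,x_i>k}\frac{f(x_i)}{s}.
\end{align*}
Consequently,
\begin{equation*}
\frac{\mu^n(x^n)}{w(x^n)}\le\frac{\mu_k^n(y^n)}{v(y^n)}\,(n+1)\Big(\frac ts\Big)^{j},
\end{equation*}
where the last factor is $1$ if $s=0$, because then $j=0$. Under $\mu^n$ the mean of $j$ is $ns$, and $s\log(t/s)\le t$. Taking logarithms and expectations,
\begin{equation*}
\D(\mu^n\|w)\le\D(\mu_k^n\|v)+\log(n+1)+nt .
\end{equation*}
As $w$ does not depend on $\mu$, we may take the supremum over $\mu$ and then the infimum over $v$.
\end{IEEEproof}

The second lemma is the usual lower bound by counting distinguishable sources, in the style of Rissanen~\cite{rissanen}. As in Acharya {\em et al.}~\cite{acharya}, the tail probabilities vary freely and the first letters absorb the remaining mass. Sharper bounds for non-increasing envelopes, which include \eqref{eq_superlog} below in that case, are in \cite[Th.~4]{benhamou}.

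\begin{lemma}\label{lem_pack}
Let $\ell$ be large enough that $\sum_{x\le\ell}f(x)\ge1\ge T(\ell)$. For every $n\ge1$ and every finite set $S\subset\{x>\ell: f(x)>0\}$,
\begin{equation*}
R_n\ge\frac12\sum_{x\in S}\log\frac{f(x)\sqrt n}{3}-1 .
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Put $\delta=3/\sqrt n$. For each $x\in S$, let $\mu(x)$ be any integer multiple of $\delta$ in $[0,f(x)]$. Spread the remaining mass, which lies in $[0,1]$, over $\Gamma_\ell$ in proportion to $f$. This produces $M\ge\prod_{x\in S}(f(x)/\delta)$ members of $\Lambda_f$, at Euclidean distance at least $\delta$ from one another.

Under $\mu^n$, the empirical distribution $\hat\mu$ of $X^n$ satisfies
\begin{equation*}
\mathbb{E}\|\hat\mu-\mu\|_2^2=\frac1n\sum_x\mu(x)(1-\mu(x))\le\frac1n .
\end{equation*}
By Markov's inequality, the event $B_\mu=\{\|\hat\mu-\mu\|_2<\delta/2\}$ has $\mu^n(B_\mu)\ge5/9$. These $M$ events are disjoint, so any $v\in\mathcal{P}(\X^n)$ gives mass at most $1/M$ to one of them. For that $\mu$, data processing on the partition $\{B_\mu,B_\mu^c\}$ yields
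\begin{equation*}
\D(\mu^n\|v)\ge\mu^n(B_\mu)\log\frac1{v(B_\mu)}-1\ge\frac12\log M-1,
\end{equation*}
which proves the lemma.
\end{IEEEproof}

\subsubsection{Regime of No Gain}

Lemma~\ref{lem_tail} with $k=1$ shows that $R_n<\infty$, because $R_n(1)=0$. For a fixed $S$, Lemma~\ref{lem_pack} gives $\liminf_nR_n/\log n\ge|S|/4$. The support of $f$ is infinite, so $|S|$ can be arbitrarily large, and
\begin{equation}\label{eq_superlog}
R_n/\log n\to\infty .
\end{equation}
If $nT(k_n)=O(\log n)$, then Lemma~\ref{lem_tail} and \eqref{eq_superlog} give
\begin{equation*}
0\le1-\frac{R_n(k_n)}{R_n}\le\frac{\log(n+1)+nT(k_n)}{R_n}\longrightarrow0 .
\end{equation*}
Finally, $k_n\ge u_f^*(n)$ implies $nT(k_n)<1$. This proves part~i). \hfill$\square$

\subsubsection{Regime of Gain}

Let $v$ choose uniformly one of the sets $A$ of Section~\ref{proof_main}, and then a uniform member of it. By \eqref{eq_count} applied to $\mu_k$, we have $v\ge(n+1)^{-k}\mu_k^n$ for every $\mu$. Hence
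\begin{equation}\label{eq_upper}
R_n(k)\le k\log(n+1).
\end{equation}

To bound $R_n$ from below, put $q(u)=T(u+1)/T(u)$. Choose $\ell$ as in Lemma~\ref{lem_pack} such that, in addition, $q$ is non-increasing from $\ell$ on and $f(\ell+1)>0$. Then $q(\ell)<1$. Let $m=\lfloor(u_f^*(n)-1-\ell)/4\rfloor$, which is positive for large $n$. Since $\ell+4m<u_f^*(n)$ and $q$ is non-increasing,
\begin{equation*}
\frac1n\le T(\ell+4m)\le T(\ell)\left(\frac{T(\ell+m)}{T(\ell)}\right)^4 .
\end{equation*}
Thus every $x\in S=\{\ell+1,\dots,\ell+m\}$ satisfies
\begin{align*}
f(x)&=(1-q(x-1))\,T(x-1)\\
&\ge(1-q(\ell))\,T(\ell+m)\ge c\,n^{-1/4},
\end{align*}
where $c=(1-q(\ell))\,T(\ell)^{3/4}>0$. Lemma~\ref{lem_pack} now gives
\begin{equation*}
R_n\ge\frac m2\log\frac{c\,n^{1/4}}3-1=\Big(\frac1{32}+o(1)\Big)u_f^*(n)\log n .
\end{equation*}
With \eqref{eq_upper}, this shows that $R_n(k_n)/R_n=O(k_n/u_f^*(n))$, which proves part~ii). \hfill$\square$

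\appendices
\section{Supporting Results}

\subsection{Proof of Proposition \ref{prop_known}}

\begin{IEEEproof}
We apply the standard Fano argument after clipping. Fix $k\ge2$, and let $Y^n=\Phi_k(X^n)$ and $Z^n=\Phi_k(\hat X^n)$. The average error $e_n=\frac1n\sum_i\mathbb{P}(Y_i\ne Z_i)$ is at most the distortion, so it tends to zero.

The mean length of a random word in a prefix-free set is at least its entropy~\cite{cover}. Since $Z^n$ is a function of the codeword, $H(Z^n)\le n\,r(f_n,\mu^n)$. Fano's inequality and the concavity of the binary entropy $h$ then give
\begin{align*}
nH(\mu_k)=H(Y^n)&\le H(Z^n)+\sum_{i=1}^nH(Y_i|Z_i)\\
&\le n\big(r(f_n,\mu^n)+h(e_n)+e_n\log k\big).
\end{align*}
Therefore
\begin{equation*}
\liminf_{n\to\infty}r(f_n,\mu^n)\ge H(\mu_k)\ge\sum_{x<k}\mu(x)\log\frac1{\mu(x)},
\end{equation*}
and it remains to let $k\to\infty$.
\end{IEEEproof}

\begin{thebibliography}{99}

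\bibitem{davisson73} L.~D. Davisson, ``Universal noiseless coding,'' {\em IEEE Trans. Inf. Theory}, vol.~19, pp.~783--795, 1973.

\bibitem{csiszar} I.~Csisz\'ar and P.~C. Shields, {\em Information Theory and Statistics: A Tutorial}. Now Publishers, 2004.

\bibitem{cover} T.~M. Cover and J.~A. Thomas, {\em Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{kieffer} J.~C. Kieffer, ``A unified approach to weak universal source coding,'' {\em IEEE Trans. Inf. Theory}, vol.~24, pp.~674--682, 1978.

\bibitem{gyorfi} L.~Gy\"orfi, I.~P\'ali, and E.~C. van~der Meulen, ``There is no universal source code for an infinite source alphabet,'' {\em IEEE Trans. Inf. Theory}, vol.~40, pp.~267--271, 1994.

\bibitem{bgg} S.~Boucheron, A.~Garivier, and E.~Gassiat, ``Coding on countably infinite alphabets,'' {\em IEEE Trans. Inf. Theory}, vol.~55, pp.~358--373, 2009; arXiv:0801.2456.

\bibitem{bbg} D.~Bontemps, S.~Boucheron, and E.~Gassiat, ``About adaptive coding on countable alphabets,'' {\em IEEE Trans. Inf. Theory}, vol.~60, pp.~808--821, 2014; arXiv:1202.0258.

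\bibitem{acharya} J.~Acharya, A.~Jafarpour, A.~Orlitsky, and A.~T. Suresh, ``Universal compression of envelope classes: Tight characterization via Poisson sampling,'' arXiv:1405.7460, 2014.

\bibitem{benhamou} A.~Ben-Hamou, S.~Boucheron, and E.~Gassiat, ``Pattern coding meets censoring: (almost) adaptive coding on countable alphabets,'' arXiv:1608.08367, 2016.

\bibitem{han} T.~S. Han, ``Weak variable-length source coding,'' {\em IEEE Trans. Inf. Theory}, vol.~46, pp.~1217--1226, 2000.

\bibitem{sp} J.~F. Silva and P.~Piantanida, ``Universal weak variable-length source coding on countably infinite alphabets,'' {\em IEEE Trans. Inf. Theory}, vol.~66, 2020, doi:10.1109/TIT.2019.2941895; arXiv:1708.08103.

\bibitem{fitingof} B.~M. Fitingof, ``Optimal coding in the case of unknown and changing message statistics,'' {\em Probl. Inf. Transm.}, vol.~2, no.~2, 1966.

\bibitem{lynch} T.~J. Lynch, ``Sequence time coding for data compression,'' {\em Proc. IEEE}, vol.~54, pp.~1490--1491, 1966.

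\bibitem{davisson66} L.~D. Davisson, ``Comments on `Sequence time coding for data compression','' {\em Proc. IEEE}, vol.~54, p.~2010, 1966.

\bibitem{cover73} T.~M. Cover, ``Enumerative source encoding,'' {\em IEEE Trans. Inf. Theory}, vol.~19, pp.~73--77, 1973.

\bibitem{haussler} D.~Haussler and M.~Opper, ``Mutual information, metric entropy and cumulative relative entropy risk,'' {\em Ann. Statist.}, vol.~25, pp.~2451--2492, 1997.

\bibitem{rissanen} J.~Rissanen, ``Universal coding, information, prediction, and estimation,'' {\em IEEE Trans. Inf. Theory}, vol.~30, pp.~629--636, 1984.

\end{thebibliography}

\end{document}
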